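\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\Bb}{\mathcal{B}_b}
\newcommand{\I}{\mathbb{I}}
\newcommand{\toP}{\rightarrow_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}(1)}
\newcommand{\ceta}{\check{\eta}}
\newcommand{\cPhi}{\check{\Phi}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\begin{center}
{\Large \textbf{Short Proofs of the Central Limit Theorems for Coupled Particle Filters}}

\vspace{0.5cm}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we give a short, self-contained proof of the central limit theorem (CLT) of Jasra \& Yu for three coupled particle filters (CPFs), and of their general bound on the asymptotic variance. A single induction on tensor powers of the empirical measure treats all three algorithms. It works on any measurable space and for all bounded measurable test functions, so the topological, Feller and bounded density assumptions of the original theorem are removed. The variance bound is deduced from a one-step contraction of the normalized Feynman--Kac kernels. This contraction is proved directly, in place of the stability theory on which the original argument relies.
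\\
\noindent\textbf{Key words}: Coupled Particle Filter, Central Limit Theorem, Asymptotic Variance.
\end{abstract}

\section{Introduction}

A coupled particle filter runs two dependent particle filters, in order to estimate the difference of expectations under two similar models with a small variance. The construction appears in \cite{chopin_singh} and is the basis of the multilevel particle filter of \cite{mlpf}, in which the two models are consecutive discretizations of a diffusion.

Jasra \& Yu \cite{jy} proved a CLT for three such algorithms: the independent resampling CPF (IRCPF), the maximally coupled resampling particle filter (MCRPF) and the maximal coupling particle filter (MCPF). This is their Theorem 4.1 (we use the numbering of the arXiv version). The proof takes fifteen auxiliary results, most of which serve to establish a separate weak law of large numbers (WLLN) for each algorithm. It uses $\mathbb{L}_p$ error bounds, the bounded difference inequality, a Stone--Weierstrass argument and the fluctuation theory of \cite{delm}. Their other main theorem, Theorem 4.3, bounds the asymptotic variance. It takes eight more lemmata, which rest upon the stability theory of Whiteley \cite{whiteley}.

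We are not aware of a later, simpler proof of either theorem. The CLT for a fourth algorithm, the Wasserstein CPF (WCPF), is due to \cite{ballesio}, and a lower bound on the variance of maximally coupled resampling has recently been given in \cite{beh}. The general mean field CLT of \cite{delm_rio} assumes a first order expansion of the one-step map, which is awkward here because the maps contain a minimum. Further stability results for Feynman--Kac semigroups can be found in \cite{delm_gerber,dhj}.

In this article we prove both theorems of \cite{jy} using only textbook probability. Two observations are responsible for the simplification. The first is that, for each algorithm, the law of a new particle is close in total variation to $(\mu^N\otimes\mu^N)K$, where $\mu^N$ is the current empirical measure and $K$ is a \emph{non-random} kernel. Convergence of all the tensor powers of $\mu^N$ is preserved by such a map and also by sampling, which gives the three WLLNs at once. The second is that the normalized Feynman--Kac kernels contract centred functions in a single step, provided that the norm combines a weighted supremum norm with the $\mathbb{L}_1$ norm of the current predictor. The results are:
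\begin{itemize}
\item Theorem \ref{theo:wlln}, a WLLN for the three algorithms, which contains \cite[Theorem 3.1]{jy}.
\item Theorem \ref{theo:clt}, the CLT, which contains \cite[Theorem 4.1]{jy}.
\item Theorem \ref{theo:av}, the variance bound, which contains \cite[Theorem 4.3]{jy}.
\end{itemize}

Several of the ingredients are known. The passage from a WLLN to a CLT by conditional characteristic functions is the usual one for particle filters \cite{chopin,kunsch}, and the fact that only the marginal recursions need to be linearized is used in \cite{jy}. Convergence of tensor powers is a form of propagation of chaos \cite{sznitman}. The combination of two norms goes back to Doeblin \& Fortet \cite{df} and underlies the proofs of Harris' theorem in \cite{canizo,hairer}. The closest version to ours is \cite[Section 6]{fgm}, for time-homogeneous positive semigroups, where a principal eigenvector plays the role that we give to the predictors. Comparing an upper and a lower drift inequality, as in Lemma \ref{lem:moment}, is a device from \cite{bansaye,champ}.

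Section \ref{sec:mod} fixes the notation and Section \ref{sec:algo} describes the algorithms. The theorems are stated in Section \ref{sec:theory} and a brief summary follows in Section \ref{sec:summary}. Appendix \ref{app:clt} proves the WLLN and the CLT, and Appendix \ref{app:av} the variance bound. The two appendices can be read independently.

\section{Notation and Models}\label{sec:mod}

\subsection{Notations}

For a measurable space $\mathsf{S}$, $\mathscr{P}(\mathsf{S})$ is the set of probability measures and $\Bb(\mathsf{S})$ the set of bounded measurable functions, with supremum norm $\|\cdot\|$. For a measure $\mu$ and a non-negative kernel $K$ we write $\mu(g)=\int g\,d\mu$, $K(g)(x)=\int K(x,dy)g(y)$ and $\mu K(g)=\mu(K(g))$. The kernel is bounded if $\|K(1)\|<\infty$. We set $g^{\pm}=\max\{\pm g,0\}$, $\|\mu-\nu\|_{\tv}=\sup_{\|g\|\leq 1}|[\mu-\nu](g)|$ and
$$
(\varphi\otimes\psi)(x,y)=\varphi(x)\psi(y),\qquad (\varphi\ominus\psi)(x,y)=\varphi(x)-\psi(y).
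$$
Given $w\geq 1$, $\mathcal{L}_w$ is the set of measurable $g$ with $\|g\|_w:=\|g/w\|<\infty$. Given also a metric $\mathsf{d}$, $\Lip_{w,\mathsf{d}}$ is the set of $g\in\mathcal{L}_w$ with $|g(x)-g(y)|\leq C\mathsf{d}(x,y)w(x)w(y)$ for some $C<\infty$ and all $x,y$.

Limits are taken as $N\rightarrow\infty$, in probability ($\toP$) or in distribution ($\Rightarrow$). A quantity is $\oP$ if its absolute value is bounded by a random variable which tends to zero in probability.

\subsection{Models}

Let $\X$ be an arbitrary measurable space and $\E=\X\times\X$, with points $u=(x^f,x^c)$. The marginals of $\mu\in\mathscr{P}(\E)$ are $\mu^f$ and $\mu^c$. We are given non-negative potentials $G_n\in\Bb(\X)$, $n\geq 0$, and, for $s\in\{f,c\}$, an initial law $\eta_0^s$ and Markov kernels $M_n^s$, $n\geq 1$. With $Q_n^s(x,dy)=G_{n-1}(x)M_n^s(x,dy)$, the predictors are
$$
\eta_n^s=\Phi_n^s(\eta_{n-1}^s),\qquad \Phi_n^s(\nu)=\frac{\nu Q_n^s}{\nu(G_{n-1})}.
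$$
For these to be defined one needs $\lambda_n^s:=\eta_n^s(G_n)>0$, which is assumed throughout. We are also given a coupling $\ceta_0$ of $(\eta_0^f,\eta_0^c)$ and Markov kernels $\check{M}_n$ on $\E$ such that $\check{M}_n(u,\cdot)$ is a coupling of $M_n^f(x^f,\cdot)$ and $M_n^c(x^c,\cdot)$.

The normalized kernels $T_n^s=Q_n^s/\lambda_{n-1}^s$ satisfy
\begin{equation}\label{eq:inv}
\eta_{n-1}^sT_n^s=\eta_n^s.
\end{equation}
For $0\leq p\leq n$ let $T_{p,n}^s=T_{p+1}^s\cdots T_n^s$, the identity if $p=n$, and
$$
h_{p,n}^s=T_{p,n}^s(1),\qquad D_{p,n}^s(\varphi)=T_{p,n}^s\big(\varphi-\eta_n^s(\varphi)\big).
$$
These are the functions with the same names in \cite{jy}, because $\eta_p^sQ_{p+1}^s\cdots Q_n^s(1)=\lambda_p^s\cdots\lambda_{n-1}^s$.

\section{Algorithms}\label{sec:algo}

Each algorithm $t\in\{I,M,C\}$ is specified by a coupling $\ceta_0^t$ of $(\eta_0^f,\eta_0^c)$ and by maps $\cPhi_n^t:\mathscr{P}(\E)\rightarrow\mathscr{P}(\E)$. At time $n$, given the past $\mathcal{F}_{n-1}^N$ (trivial if $n=0$), one draws $U_n^1,\dots,U_n^N$ independently from $\Psi_n^{N,t}$, where
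$$
\Psi_0^{N,t}=\ceta_0^t,\qquad \Psi_n^{N,t}=\cPhi_n^t(\ceta_{n-1}^{N,t}),\qquad \ceta_n^{N,t}=\frac{1}{N}\sum_{i=1}^N\delta_{U_n^i}.
$$
The marginals of $\ceta_n^{N,t}$ are written $\eta_n^{N,f},\eta_n^{N,c}$, and the limiting flow is $\ceta_n^t=\cPhi_n^t(\ceta_{n-1}^t)$. In each case below
\begin{equation}\label{eq:marg}
\cPhi_n^t(\mu)\ \textrm{ is a coupling of }\ \Phi_n^f(\mu^f)\ \textrm{ and }\ \Phi_n^c(\mu^c),
\end{equation}
as one sees by integrating out a coordinate and using $a\wedge b+(a-b)^+=a$. In particular $\ceta_n^t$ is a coupling of $(\eta_n^f,\eta_n^c)$.

Fix $n\geq 1$, which we omit from the notation for the normalized weights
$$
F_\mu^s(u)=\frac{G_{n-1}(x^s)}{\mu^s(G_{n-1})}.
$$
If $\mu^s(G_{n-1})=0$ we take $F_\mu^s=1$ and $\Phi_n^s(\mu^s)=\mu^sM_n^s$. By Theorem \ref{theo:wlln}, the probability that the particles need this convention by a given time tends to zero, so the choice does not affect the limit theorems.

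\subsection{Independent Pair Resampling}

The IRCPF selects the two ancestors independently. Here $\ceta_0^I=\ceta_0$ and $\cPhi_n^I(\mu)=(\mu\otimes\mu)K_\mu^I$, where, for $u=(x^f,x^c)$ and $\tilde{u}=(\tilde{x}^f,\tilde{x}^c)$,
\begin{equation}\label{eq:KI}
K_\mu^I((u,\tilde{u}),\cdot)=F_\mu^f(u)F_\mu^c(\tilde{u})\,\check{M}_n((x^f,\tilde{x}^c),\cdot).
\end{equation}

\subsection{Maximally Coupled Resampling}

The MCRPF makes the two ancestor indices equal with the largest possible probability. Here $\ceta_0^M=\ceta_0$ and $\cPhi_n^M(\mu)=(\mu\otimes\mu)K_\mu^M$, where
\begin{equation}\label{eq:KM}
\begin{split}
K_\mu^M((u,\tilde{u}),\cdot)={}&(F_\mu^f\wedge F_\mu^c)(u)\,\check{M}_n(u,\cdot)\\
&+\frac{(F_\mu^f-F_\mu^c)^+(u)\,(F_\mu^f-F_\mu^c)^-(\tilde{u})}{z_\mu}\,\check{M}_n((x^f,\tilde{x}^c),\cdot)
\end{split}
\end{equation}
and $z_\mu=\mu((F_\mu^f-F_\mu^c)^{\pm})=1-\mu(F_\mu^f\wedge F_\mu^c)$. The second term contributes a mass $z_\mu$ to $\cPhi_n^M(\mu)$, and is omitted when $z_\mu=0$.

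\subsection{Maximal Coupling}

The MCPF is defined when $\eta_0^s$ and $M_n^s$ have (jointly measurable) densities w.r.t.~a $\sigma$-finite measure $dy$, and this is understood whenever $t=C$. The density of $\Phi_n^s(\mu^s)$ is then $q_\mu^s(y)=\int\mu(du)F_\mu^s(u)M_n^s(x^s,y)$, and one samples the maximal coupling
\begin{equation}\label{eq:PhiC}
\begin{split}
\cPhi_n^C(\mu)(g)={}&\int g(y,y)\,(q_\mu^f\wedge q_\mu^c)(y)\,dy\\
&+\frac{1}{\zeta_\mu}\iint g(x,y)\,(q_\mu^f-q_\mu^c)^+(x)\,(q_\mu^f-q_\mu^c)^-(y)\,dx\,dy,
\end{split}
\end{equation}
where $\zeta_\mu=\int(q_\mu^f-q_\mu^c)^{\pm}dy$. The second term has mass $\zeta_\mu$ and is omitted when $\zeta_\mu=0$. The initial law $\ceta_0^C$ is given by the same formula with the densities of $\eta_0^f$ and $\eta_0^c$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Central Limit Theorems}

The next two theorems need no assumptions beyond those which define the algorithms. They are proved in Appendix \ref{app:clt}.

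\begin{theorem}\label{theo:wlln}
For any $t\in\{I,M,C\}$, $n\geq 0$ and $g\in\Bb(\E)$,
$$
\Psi_n^{N,t}(g)\toP\ceta_n^t(g)\qquad\textrm{and}\qquad\ceta_n^{N,t}(g)\toP\ceta_n^t(g).
$$
\end{theorem}

\begin{theorem}\label{theo:clt}
For any $t\in\{I,M,C\}$, $n\geq 0$ and $\varphi,\psi\in\Bb(\X)$,
$$
\sqrt{N}\,[\ceta_n^{N,t}-\ceta_n^t](\varphi\ominus\psi)\Rightarrow\mathcal{N}\big(0,\sigma_n^{2,t}(\varphi,\psi)\big),
$$
where
\begin{equation}\label{eq:sigma}
\sigma_n^{2,t}(\varphi,\psi)=\sum_{p=0}^n\ceta_p^t\Big(\big\{D_{p,n}^f(\varphi)\ominus D_{p,n}^c(\psi)\big\}^2\Big).
\end{equation}
\end{theorem}

\begin{rem}
The case $\psi=\varphi$ gives all three parts of \cite[Theorem 4.1]{jy}. For the MCRPF, that theorem also requires $\E$ to be a locally compact separable metric space, $\check{M}_n$ to be Feller and $G_n,\varphi$ to be continuous. For the MCPF it requires bounded transition densities.
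\end{rem}

\subsection{Asymptotic Variance}

Fix $\xi\in(0,1/2]$. In the following assumptions, the inequalities are to hold for all $n\geq 1$ and $s\in\{f,c\}$, with constants and measures that depend on neither.
\begin{itemize}
\item[({\bf S1})] There are a measurable $v:\X\rightarrow[1,\infty)$, $\delta\in(0,1)$ and $b\in[1,\infty)$ such that
$$
0<G_{n-1}\leq b,\qquad\eta_0^s(v)\leq b,\qquad Q_n^s(v)\leq b\,v^{1-\delta}.
$$
We set $w=v^{\xi}$ and $C_d=\{v\leq d\}$.
\item[({\bf S2})] There is a $d_0$ such that, for each $d\geq d_0$, there are a non-zero measure $\nu_d$ on $C_d$ and $H_d\in[1,\infty)$ with
$$
\nu_d(B)\leq Q_n^s(x,B)\leq H_d\,\nu_d(B)\qquad\textrm{for all }x\in C_d\textrm{ and measurable }B\subseteq C_d.
$$
\item[({\bf S3})] For a given metric $\mathsf{d}$ on $\X$, there is a $C<\infty$ such that for all $g\in\Lip_{w,\mathsf{d}}$ and $x,y\in\X$
$$
|Q_n^s(g)(x)-Q_n^s(g)(y)|\leq C\|g\|_w\,\mathsf{d}(x,y)w(x)w(y).
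$$
\end{itemize}

Let $A=\{(x,y)\in\E:x\neq y\}$. As in \cite{jy}, $A$ and $\mathsf{d}$ are taken to be measurable. Set $P_{p,n}^s(\varphi)=T_{p,n}^s(\varphi)/h_{p,n}^s$ and $S_{p,n}^{f,c}=P_{p,n}^f-P_{p,n}^c$. For $\rho\in(0,1)$, the discrepancy between the two models is measured by
$$
B(n,f,c,\varphi,\xi)=\|\varphi\|\sum_{p=0}^{n-1}\rho^{n-p}\Big\{\|h_{p,n}^fS_{p,n}^{f,c}(\varphi)\|_w+|[\eta_n^f-\eta_n^c](\varphi)|+\|\varphi\|\,\|h_{p,n}^f-h_{p,n}^c\|_w\,\rho^{n-p}\Big\}.
$$
Below, $\ceta_p^t$, $p\geq 0$, may be \emph{any} couplings of $(\eta_p^f,\eta_p^c)$, with $\sigma_n^{2,t}$ defined by \eqref{eq:sigma}. This covers the three algorithms above and also the WCPF. The proof is in Appendix \ref{app:av}.

\begin{theorem}\label{theo:av}
Assume (S1-2). There exist $\rho\in(0,1)$ and $C<\infty$, depending only on $\xi$ and the quantities in (S1-2), such that for any $\varphi\in\Bb(\X)$ and $n\geq 1$
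\begin{align*}
\sigma_n^{2,t}(\varphi,\varphi)\leq{}&\ceta_n^t\Big(\big\{\varphi\ominus\varphi-[\eta_n^f-\eta_n^c](\varphi)\big\}^2\Big)\\
&+C\Big\{B(n,f,c,\varphi,\xi)+\|\varphi\|^2\sum_{p=0}^{n-1}\rho^{n-p}\,\ceta_p^t\big(\I_A\,(v\otimes v)^{2\xi}\big)\Big\}.
\end{align*}
If (S3) also holds and $\varphi$ is bounded and $\mathsf{d}$-Lipschitz, then the same bound holds with $\mathsf{d}^2$ in place of $\I_A$, and with $C$ depending in addition on the constant in (S3).
\end{theorem}

\begin{rem}
This implies both bounds of \cite[Theorem 4.3]{jy}, whose assumptions are labelled (H1-7). Take $v=e^{\tilde{V}}$ as in that article. Then (S1) follows from (H1), (H2)~1., (H5)~1.\ and the positivity in (H3). The inequalities in (S2) are (H3-4). The measure there is non-zero, since (H3) gives $Q_n^s(x,C_d)>0$ and (H4) bounds this by a multiple of $\nu_d(C_d)$. Assumption (S3) is (H7) for the given $\xi$. The two ranges of $\xi$ in \cite{jy} lie in $(0,1/2]$, and the right-hand sides there are no smaller than ours, because $1\leq\rho^{n-p}+1$ and $(v\otimes v)^{2\xi}\leq v^{4\xi}\otimes v^{8\xi}$. Assumptions (H2)~2., (H5)~2.\ and (H6) are not used.
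\end{rem}

\section{Summary}\label{sec:summary}

The CLT for a CPF needs only the marginal property \eqref{eq:marg} and the convergence in probability of the sampling laws. For the three algorithms of \cite{jy}, the latter follows from one induction in which no topology is involved. The variance bound uses nothing about the algorithm beyond the marginals of its limit, and follows from a one-step contraction. We have not revisited the CLT for the WCPF \cite{ballesio}, nor the applications to diffusions in \cite[Section 5]{jy}, which need further estimates specific to the Euler scheme.

\appendix

\section{Proofs for the CLT}\label{app:clt}

Fix $t\in\{I,M,C\}$ and drop it from the notation. The CLT is deduced from Theorem \ref{theo:wlln}, which is then proved in Section \ref{app:wlln}.

\begin{proof}[Proof of Theorem \ref{theo:clt}]
Write $Z_n^N(\varphi,\psi)=\sqrt{N}[\ceta_n^N-\ceta_n](\varphi\ominus\psi)$. We use induction on $n$, for all $(\varphi,\psi)$ at once. Subtracting constants, we may suppose that $\eta_n^f(\varphi)=\eta_n^c(\psi)=0$. With $g=\varphi\ominus\psi$,
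$$
Z_n^N(\varphi,\psi)=Y^N+W^N,\qquad Y^N=\sqrt{N}\,\Psi_n^N(g),\qquad W^N=\sqrt{N}\,[\ceta_n^N-\Psi_n^N](g).
$$
Set $\tau^2=\ceta_n(g^2)$, which is the term $p=n$ of \eqref{eq:sigma}.

\textbf{Term $Y^N$:} We claim that $Y^N\Rightarrow\mathcal{N}(0,\sigma_n^2(\varphi,\psi)-\tau^2)$. If $n=0$, both $Y^N$ and this variance are zero. If $n\geq 1$, put $\varphi'=T_n^f(\varphi)$ and $\psi'=T_n^c(\psi)$, so that $\eta_{n-1}^f(\varphi')=\eta_{n-1}^c(\psi')=0$ by \eqref{eq:inv}. Theorem \ref{theo:wlln} gives $\eta_{n-1}^{N,s}(G_{n-1})\toP\lambda_{n-1}^s>0$. Hence by \eqref{eq:marg}, with probability tending to one,
$$
Y^N=\frac{\lambda_{n-1}^f}{\eta_{n-1}^{N,f}(G_{n-1})}Z_{n-1}^N(\varphi',0)+\frac{\lambda_{n-1}^c}{\eta_{n-1}^{N,c}(G_{n-1})}Z_{n-1}^N(0,\psi').
$$
The ratios tend to one in probability and the other two factors are tight by the induction hypothesis. Thus $Y^N=Z_{n-1}^N(\varphi',\psi')+\oP\Rightarrow\mathcal{N}(0,\sigma_{n-1}^2(\varphi',\psi'))$. This is the claim, since $D_{p,n-1}^f(\varphi')=D_{p,n}^f(\varphi)$ and $D_{p,n-1}^c(\psi')=D_{p,n}^c(\psi)$ for $p<n$.

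\textbf{Term $W^N$:} Given $\mathcal{F}_{n-1}^N$, $W^N$ is a sum of $N$ i.i.d.~centred variables which are bounded by $2\|g\|/\sqrt{N}$. Each has variance $\tau_N^2/N$, where $\tau_N^2=\Psi_n^N(g^2)-\Psi_n^N(g)^2\toP\tau^2$ by Theorem \ref{theo:wlln}. Fix $\theta\in\mathbb{R}$. By Taylor's formula, the conditional characteristic function of a summand at $\theta$ is within $CN^{-3/2}$ of $e^{-\theta^2\tau_N^2/(2N)}$, where $C$ depends only on $\theta$ and $\|g\|$. As $|a^N-b^N|\leq N|a-b|$ in the unit disc,
$$
\big|\mathbb{E}[e^{i\theta W^N}|\mathcal{F}_{n-1}^N]-e^{-\theta^2\tau_N^2/2}\big|\leq CN^{-1/2}.
$$

Since $Y^N$ is $\mathcal{F}_{n-1}^N$-measurable, bounded convergence now gives
\[
\mathbb{E}[e^{i\theta(Y^N+W^N)}]=e^{-\theta^2\tau^2/2}\,\mathbb{E}[e^{i\theta Y^N}]+o(1)\rightarrow e^{-\theta^2\sigma_n^2(\varphi,\psi)/2}.\qedhere
\]
\end{proof}

\subsection{Technical Results}\label{app:wlln}

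For random $\mu^N\in\mathscr{P}(\E)$ and non-random $\mu\in\mathscr{P}(\E)$, write $\mu^N\leadsto\mu$ if
$$
(\mu^N)^{\otimes k}(g)\toP\mu^{\otimes k}(g)\qquad\textrm{for all }k\geq 1\textrm{ and }g\in\Bb(\E^k).
$$

\begin{proof}[Proof of Theorem \ref{theo:wlln}]
Trivially $\Psi_0^N\leadsto\ceta_0^t$. If $\Psi_n^N\leadsto\ceta_n^t$, then $\ceta_n^N\leadsto\ceta_n^t$ by Lemma \ref{lem:sample}, and so $\Psi_{n+1}^N\leadsto\ceta_{n+1}^t$ by Lemma \ref{lem:map}. The theorem is the case $k=1$.
\end{proof}

\begin{lem}\label{lem:sample}
Let $m^N$ be the empirical measure of $U^1,\dots,U^N$, which are conditionally i.i.d.~with law $\mu^N$. If $\mu^N\leadsto\mu$, then $m^N\leadsto\mu$.
\end{lem}

\begin{proof}
Let $g\in\Bb(\E^k)$ and $\bar{g}=g-(\mu^N)^{\otimes k}(g)$. The square of $(m^N)^{\otimes k}(\bar{g})$ is the average of
$$
\bar{g}(U^{i_1},\dots,U^{i_k})\,\bar{g}(U^{i_{k+1}},\dots,U^{i_{2k}})
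$$
over $(i_1,\dots,i_{2k})\in\{1,\dots,N\}^{2k}$. A term with distinct indices has conditional mean zero. The others are bounded by $4\|g\|^2$ and form a proportion at most $\binom{2k}{2}/N$ of the total. Hence $[(m^N)^{\otimes k}-(\mu^N)^{\otimes k}](g)\rightarrow 0$ in mean square.
\end{proof}

\begin{lem}\label{lem:map}
Let $n\geq 1$ and let $\mu$ be a coupling of $(\eta_{n-1}^f,\eta_{n-1}^c)$. If $\mu^N\leadsto\mu$, then $\cPhi_n(\mu^N)\leadsto\cPhi_n(\mu)$.
\end{lem}

\begin{proof}
Let $K=K_\mu^t$ if $t\in\{I,M\}$, and let $K$ be the constant kernel $\cPhi_n(\mu)$ if $t=C$. In each case $K$ is bounded and non-random, and $(\mu\otimes\mu)K=\cPhi_n(\mu)$. The measures $\alpha^N=(\mu^N\otimes\mu^N)K$ therefore satisfy, for $g\in\Bb(\E^k)$,
$$
(\alpha^N)^{\otimes k}(g)=(\mu^N)^{\otimes 2k}(K^{\otimes k}(g))\toP\mu^{\otimes 2k}(K^{\otimes k}(g))=\cPhi_n(\mu)^{\otimes k}(g).
$$
Their masses are at most $\|K(1)\|$. So, replacing the $k$ factors one at a time, it is enough to show that
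\begin{equation}\label{eq:freeze}
\|\cPhi_n(\mu^N)-\alpha^N\|_{\tv}=\oP.
\end{equation}
As $G_{n-1}$ is bounded and $(\mu^N)^s(G_{n-1})\toP\lambda_{n-1}^s>0$, the weights converge uniformly:
\begin{equation}\label{eq:weights}
\|F_{\mu^N}^s-F_\mu^s\|=\oP,\qquad s\in\{f,c\}.
\end{equation}

\textbf{IRCPF:} By \eqref{eq:weights}, the coefficient of $\check{M}_n$ in \eqref{eq:KI} converges uniformly, in probability. This is \eqref{eq:freeze}.

\textbf{MCRPF:} By \eqref{eq:weights}, the first coefficient in \eqref{eq:KM} and the numerator of the second converge uniformly, in probability, and
$$
z_{\mu^N}=\mu^N\big((F_\mu^f-F_\mu^c)^+\big)+\oP\toP z_\mu.
$$
If $z_\mu>0$, this gives \eqref{eq:freeze}. If $z_\mu=0$, the second term is absent from $K$ and contributes a mass $z_{\mu^N}=\oP$ to $\cPhi_n(\mu^N)$, so \eqref{eq:freeze} holds again.

\textbf{MCPF:} We use Scheff\'e's argument. For any $y\in\X$ and $R<\infty$, by \eqref{eq:weights},
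$$
q_{\mu^N}^s(y)\geq\int\mu^N(du)F_{\mu^N}^s(u)\{M_n^s(x^s,y)\wedge R\}\toP\int\mu(du)F_\mu^s(u)\{M_n^s(x^s,y)\wedge R\}.
$$
The limit increases to $q_\mu^s(y)$ as $R\rightarrow\infty$, so $(q_\mu^s-q_{\mu^N}^s)^+(y)\toP 0$ for almost every $y$. Both functions are probability densities, and dominated convergence, with bound $q_\mu^s$, yields
$$
\mathbb{E}\int|q_\mu^s-q_{\mu^N}^s|\,dy=2\int\mathbb{E}\big[(q_\mu^s-q_{\mu^N}^s)^+\big]\,dy\rightarrow 0.
$$
Thus the functions $q_{\mu^N}^f\wedge q_{\mu^N}^c$ and $(q_{\mu^N}^f-q_{\mu^N}^c)^{\pm}$ converge in $\mathbb{L}_1(dy)$, in probability, and $\zeta_{\mu^N}\toP\zeta_\mu$. If $\zeta_\mu>0$, both terms of \eqref{eq:PhiC} converge in total variation. If $\zeta_\mu=0$, the first does and the second has mass $\zeta_{\mu^N}=\oP$. As $\alpha^N=\cPhi_n(\mu)$, this is \eqref{eq:freeze}.
\end{proof}

\section{Proofs for the Asymptotic Variance}\label{app:av}

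Assume (S1-2). Constants $C$ depend only on $\xi$ and the quantities in the assumptions being used. We need the following estimates, which are proved in Section \ref{app:stab}. Estimates of this form are due to Whiteley \cite[Propositions 1-2, Theorem 1]{whiteley}, by a different argument.

\begin{prop}\label{prop:stab}
There exist $\rho\in(0,1)$ and $C<\infty$ such that for all $0\leq p\leq n$, $s\in\{f,c\}$ and $\varphi\in\Bb(\X)$
$$
\eta_p^s(v)\leq C,\qquad 1/\lambda_p^s\leq C,\qquad\|h_{p,n}^s\|_w\leq C,\qquad\|D_{p,n}^s(\varphi)\|_w\leq C\|\varphi\|\rho^{2(n-p)}.
$$
\end{prop}

\begin{proof}[Proof of Theorem \ref{theo:av}]
The term $p=n$ of \eqref{eq:sigma} is the first term of the bound. Fix $p<n$ and abbreviate $D^s=D_{p,n}^s(\varphi)$, $h^s=h_{p,n}^s$. As in \cite{jy}, we bound the $p$th term of \eqref{eq:sigma} by
\begin{equation}\label{eq:split}
2\eta_p^f\big((D^f-D^c)^2\big)+2\ceta_p^t\big((D^c\ominus D^c)^2\big).
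\end{equation}

\textbf{First term of \eqref{eq:split}:} From $D^s=h^s\{P_{p,n}^s(\varphi)-\eta_n^s(\varphi)\}$ one has the decomposition, also used in \cite{jy},
$$
D^f-D^c=h^fS_{p,n}^{f,c}(\varphi)-h^f[\eta_n^f-\eta_n^c](\varphi)+(h^f-h^c)\{P_{p,n}^c(\varphi)-\eta_n^c(\varphi)\}.
$$
The last factor is bounded by $2\|\varphi\|$, since $P_{p,n}^c$ is a Markov kernel. Proposition \ref{prop:stab} therefore gives two bounds:
\begin{align*}
|D^f-D^c|&\leq C\big\{\|h^fS_{p,n}^{f,c}(\varphi)\|_w+|[\eta_n^f-\eta_n^c](\varphi)|+\|\varphi\|\,\|h^f-h^c\|_w\big\}\,w,\\
|D^f-D^c|&\leq C\|\varphi\|\rho^{2(n-p)}\,w.
\end{align*}
Multiply them, integrate using $\eta_p^f(w^2)\leq\eta_p^f(v)\leq C$, and sum over $p<n$. The result is at most $C\,B(n,f,c,\varphi,\xi)$.

\textbf{Second term of \eqref{eq:split}:} As $w\geq 1$,
$$
|D^c\ominus D^c|\leq 2\|D^c\|_w\,\I_A\,(w\otimes w)\leq C\|\varphi\|\rho^{2(n-p)}\,\I_A\,(w\otimes w).
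$$
Now suppose that (S3) holds and $\varphi$ is Lipschitz. Since $D_{q,n}^c(\varphi)=Q_{q+1}^c(D_{q+1,n}^c(\varphi))/\lambda_q^c$, backward induction from $q=n$ shows that every $D_{q,n}^c(\varphi)$ belongs to $\Lip_{w,\mathsf{d}}$. Hence (S3) applies to $D_{p+1,n}^c(\varphi)$, and
$$
|D^c\ominus D^c|\leq C\|D_{p+1,n}^c(\varphi)\|_w\,\mathsf{d}\,(w\otimes w)\leq C\|\varphi\|\rho^{2(n-p)}\,\mathsf{d}\,(w\otimes w).
$$
In either case, squaring, integrating w.r.t.~$\ceta_p^t$ and summing over $p<n$ completes the proof.
\end{proof}

\subsection{Technical Results}\label{app:stab}

Fix $s$ and drop it from the notation. Increase $d_0$ so that $d_0\geq 2b$, and set $\Cs=C_{d_0}$ and $a=\nu_{d_0}(\Cs)>0$. Then $Q_n(\I_{\Cs})\geq a\I_{\Cs}$ by (S2), and $\eta_0(\Cs)\geq 1/2$ by Markov's inequality.

\begin{lem}\label{lem:moment}
There is an $r\in[2,\infty)$ such that $\eta_n(v)\leq r$, $\eta_n(\Cs)\geq 1/r$ and $\lambda_n\geq a/r$ for all $n\geq 0$.
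\end{lem}

\begin{proof}
Choose $d\geq d_0$ with $bd^{-\delta}\leq a/2$. Comparing a point of $C_d$ with a point of $\Cs$ in (S2) gives $Q_n(\I_{\Cs})\geq a/H_d$ on $C_d$. So by (S1), with $\beta=bdH_d/a$,
$$
Q_n(v)\leq\frac{a}{2}v+bd\,\I_{C_d}\leq\frac{a}{2}v+\beta\,Q_n(\I_{\Cs}).
$$
Since $\eta_{n-1}Q_n(\I_{\Cs})\geq a\eta_{n-1}(\Cs)$, all the $\eta_n(\Cs)$ are positive and
$$
\frac{\eta_n(v)}{\eta_n(\Cs)}=\frac{\eta_{n-1}Q_n(v)}{\eta_{n-1}Q_n(\I_{\Cs})}\leq\frac{1}{2}\,\frac{\eta_{n-1}(v)}{\eta_{n-1}(\Cs)}+\beta.
$$
The ratio is at most $2b$ when $n=0$, so it never exceeds $r=2\max\{b,\beta\}$. The claims follow from $\eta_n(\Cs)\leq 1\leq\eta_n(v)$ and $\lambda_n=\eta_nQ_{n+1}(1)\geq a\eta_n(\Cs)$.
\end{proof}

\begin{lem}\label{lem:two}
For each $\epsilon>0$ there is an $H(\epsilon)\in[1,\infty)$ such that, for all $n\geq 1$ and non-negative $g\in\mathcal{L}_w$,
$$
\frac{1}{H(\epsilon)}\big(\eta_n(g)-r\epsilon\|g\|_w\big)^+\I_{\Cs}\ \leq\ T_n(g)\ \leq\ rH(\epsilon)\,\eta_n(g)+\epsilon\|g\|_w\,w.
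$$
\end{lem}

\begin{proof}
For $d\geq d_0$, let $T'(x,dy)=\I_{C_d}(x)T_n(x,dy)\I_{C_d}(y)$. As $\gamma=\xi(1+\delta)\leq 1$, Jensen's inequality and (S1) give
$$
Q_n(w^{1+\delta})=G_{n-1}M_n(v^{\gamma})\leq G_{n-1}^{1-\gamma}\,Q_n(v)^{\gamma}\leq b\,w^{1-\delta^2}.
$$
Outside $C_d\times C_d$ we have $w(x)^{\delta^2}w(y)^{\delta}\geq d^{\xi\delta^2}$. Hence, by Lemma \ref{lem:moment},
$$
[T_n-T'](w)\leq d^{-\xi\delta^2}w^{\delta^2}\,T_n(w^{1+\delta})\leq\frac{br}{a}\,d^{-\xi\delta^2}\,w.
$$
Choose $d$ so that the right-hand side is at most $\epsilon w$, and put $H(\epsilon)=H_d$. Then
\begin{equation}\label{eq:trunc}
T'(g)\leq T_n(g)\leq T'(g)+\epsilon\|g\|_w\,w,
\end{equation}
while (S2) gives
$$
T'(g)(x)\leq H_d\,T_n(g)(y)\qquad\textrm{for all }x\in\X,\ y\in\Cs.
$$
We integrate this inequality w.r.t.~$\eta_{n-1}$ in each variable in turn, using \eqref{eq:inv} and Lemma \ref{lem:moment}. Integrating over $y\in\Cs$ gives $T'(g)\leq rH_d\,\eta_n(g)$, which with \eqref{eq:trunc} is the upper bound. Integrating over $x\in\X$ and using \eqref{eq:trunc} gives $\eta_n(g)-r\epsilon\|g\|_w\leq H_d\,T_n(g)(y)$ for $y\in\Cs$, which is the lower bound.
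\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
The first two estimates are in Lemma \ref{lem:moment}. With $L=rH(1/2)$, the upper bound of Lemma \ref{lem:two} applied to $|g|$ gives
\begin{equation}\label{eq:df}
\|T_n(g)\|_w\leq L\,\eta_n(|g|)+\tfrac{1}{2}\|g\|_w,\qquad g\in\mathcal{L}_w.
\end{equation}
As $\eta_p(h_{p,n})=1$ and $h_{n,n}=1$, backward induction on $p$ yields $\|h_{p,n}\|_w\leq 2L$.

For the last estimate, let $H'=H(1/(16rL))$ and $\kappa=1/(rH')\leq 1/2$, and define the norms
$$
[g]_n=\max\Big\{\eta_n(|g|),\ \frac{\|g\|_w}{4L}\Big\}.
$$
We claim that
\begin{equation}\label{eq:contract}
[T_n(g)]_{n-1}\leq(1-\kappa/2)\,[g]_n\qquad\textrm{for all }g\in\mathcal{L}_w\textrm{ with }\eta_n(g)=0.
\end{equation}
By homogeneity suppose that $[g]_n=1$, and write $m=\eta_n(|g|)\leq 1$. First, \eqref{eq:df} gives
$$
\frac{\|T_n(g)\|_w}{4L}\leq\frac{3}{4}\leq 1-\frac{\kappa}{2}.
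$$
Next, $\eta_n(g^{\pm})=m/2$ and $\|g^{\pm}\|_w\leq 4L$. By the lower bound of Lemma \ref{lem:two} with $\epsilon=1/(16rL)$, both $T_n(g^+)$ and $T_n(g^-)$ are at least $(m-\frac{1}{2})^+/(2H')$ on $\Cs$. Integrating the identity
$$
|T_n(g)|=T_n(|g|)-2\{T_n(g^+)\wedge T_n(g^-)\}
$$
w.r.t.~$\eta_{n-1}$, and using $\eta_{n-1}(\Cs)\geq 1/r$, we obtain
$$
\eta_{n-1}(|T_n(g)|)\leq m-\kappa\big(m-\tfrac{1}{2}\big)^+\leq(1-\kappa)m+\frac{\kappa}{2}\leq 1-\frac{\kappa}{2}.
$$
This proves \eqref{eq:contract}.

By \eqref{eq:inv}, $\eta_{n-1}(T_n(g))=0$, so \eqref{eq:contract} can be iterated. Start from $g=\varphi-\eta_n(\varphi)$, for which $[g]_n\leq 2\|\varphi\|$. Then
$$
\|D_{p,n}(\varphi)\|_w\leq 4L\,[T_{p,n}(g)]_p\leq 8L\|\varphi\|(1-\kappa/2)^{n-p},
$$
and we take $\rho=(1-\kappa/2)^{1/2}$. None of the constants depends on $s$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ballesio}
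{\sc Ballesio}, M., {\sc Jasra}, A., {\sc von Schwerin}, E. \& {\sc Tempone}, R. (2020). A Wasserstein coupled particle filter for multilevel estimation. arXiv:2004.03981.

\bibitem{bansaye}
{\sc Bansaye}, V., {\sc Cloez}, B., {\sc Gabriel}, P. \& {\sc Marguet}, A. (2019). A non-conservative Harris ergodic theorem. arXiv:1903.03946.

\bibitem{beh}
{\sc Beh}, J., {\sc Del Moral}, P. \& {\sc Jasra}, A. (2026). Multilevel filtering on manifolds with light Schr\"odinger bridges. arXiv:2611.22443.

\bibitem{canizo}
{\sc Ca\~nizo}, J. A. \& {\sc Mischler}, S. (2023). Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. \emph{J. Funct. Anal.}, {\bf 284}, 109830.

\bibitem{champ}
{\sc Champagnat}, N. \& {\sc Villemonais}, D. (2023). General criteria for the study of quasi-stationarity. \emph{Electron. J. Probab.}, {\bf 28}.

\bibitem{chopin}
{\sc Chopin}, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Ann. Statist.}, {\bf 32}, 2385--2411.

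\bibitem{chopin_singh}
{\sc Chopin}, N. \& {\sc Singh}, S. S. (2015). On particle Gibbs sampling. \emph{Bernoulli}, {\bf 21}, 1855--1883.

\bibitem{delm}
{\sc Del Moral}, P. (2004). \emph{Feynman--Kac Formulae}. Springer: New York.

\bibitem{delm_gerber}
{\sc Del Moral}, P. \& {\sc Gerber}, M. (2026). A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587.

\bibitem{dhj}
{\sc Del Moral}, P., {\sc Horton}, E. \& {\sc Jasra}, A. (2021). On the stability of positive semigroups. arXiv:2112.03751.

\bibitem{delm_rio}
{\sc Del Moral}, P. \& {\sc Rio}, E. (2011). Concentration inequalities for mean field particle models. \emph{Ann. Appl. Probab.}, {\bf 21}, 1017--1052.

\bibitem{df}
{\sc Doeblin}, W. \& {\sc Fortet}, R. (1937). Sur des cha\^{\i}nes \`a liaisons compl\`etes. \emph{Bull. Soc. Math. France}, {\bf 65}, 132--148.

\bibitem{fgm}
{\sc Fonte Sanchez}, C., {\sc Gabriel}, P. \& {\sc Mischler}, S. (2023). On the Krein--Rutman theorem and beyond. arXiv:2305.06652.

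\bibitem{hairer}
{\sc Hairer}, M. \& {\sc Mattingly}, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser: Basel.

\bibitem{mlpf}
{\sc Jasra}, A., {\sc Kamatani}, K., {\sc Law}, K. J. H. \& {\sc Zhou}, Y. (2017). Multilevel particle filters. \emph{SIAM J. Numer. Anal.}, {\bf 55}, 3068--3096.

\bibitem{jy}
{\sc Jasra}, A. \& {\sc Yu}, F. (2018). Central limit theorems for coupled particle filters. arXiv:1810.04900.

\bibitem{kunsch}
{\sc K\"unsch}, H. R. (2005). Recursive Monte Carlo filters: algorithms and theoretical analysis. \emph{Ann. Statist.}, {\bf 33}, 1983--2021.

\bibitem{sznitman}
{\sc Sznitman}, A.-S. (1991). Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. {\bf 1464}, 165--251. Springer: Berlin.

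\bibitem{whiteley}
{\sc Whiteley}, N. (2013). Stability properties of some particle filters. \emph{Ann. Appl. Probab.}, {\bf 23}, 2500--2537.

\end{thebibliography}

\end{document}
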